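\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\xo}{x^{\star}}
\DeclareMathOperator{\Ph}{Ph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sC}{\mathsf{C}}
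\newcommand{\sW}{\mathsf{W}}

\title{An Alon--Boppana Bound for Alternating Minimization\\ in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization recovers a vector in $\C^n$ from the magnitudes of $m=\delta n$ Gaussian measurements, for $\delta$ large enough, at a geometric rate. We ask how much a better choice of measurements could improve that rate. We show that for \emph{every} measurement matrix there is a signal at which the local contraction rate is at least
\[
\frac12+\frac{\sqrt{\delta+1}-1}{\delta}-o(1).
\]
For a tight frame this holds at all but an exponentially small fraction of signals. Gaussian matrices have rate $\frac12+\frac{\sqrt{\delta-1}}{\delta}$, which is within $1/\delta$ of the bound. Hence the least redundancy with which a tight frame reaches rate $\frac12+\eps$ at typical signals is $(1+o(1))\eps^{-2}$. Among incoherent equal-norm tight frames, the Gaussian rate is exactly optimal for every $\delta>2$.

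The same bound shows that the best rate achievable with momentum is $(1+o(1))\delta^{-1/2}$. It also determines how close a rank-one quantum measurement with $\delta n$ outcomes can come to the Gill--Massar limit. The main difficulty is that the $m$ phases are functions of only $n$ variables, and can be strongly dependent.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\C^{m\times n}$ be a known matrix. In phase retrieval we observe
\begin{equation}\label{eq:meas}
y=|A\xo|
\end{equation}
and wish to find $\xo\in\C^n$ up to a global phase. The classical method of Gerchberg and Saxton \cite{GS} and Fienup \cite{Fienup} attaches the phases of the current estimate to $y$, solves a least squares problem, and repeats.

Netrapalli, Jain and Sanghavi \cite{NJS} proved the first global guarantee for a variant of this method. With a fresh Gaussian matrix in each iteration, their Theorem~4.2 shrinks the error by a factor $3/4$ per step. In their last experiment they reuse one matrix with $m=6n$, see geometric decay and nothing faster, and take this as a sign that the theorem is tight. Waldspurger \cite{Wald} later proved geometric convergence without resampling.

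These results concern Gaussian matrices, and leave open whether a well designed matrix would do much better. Let $\rho(A,\xo)$ be the factor by which the error shrinks per iteration near $\xo$. To our knowledge, the only lower bound known for all matrices is $\rho\ge1/2$ \cite{GM,CFL}, together with the fact that equality cannot hold at all signals simultaneously \cite{ZH}. At any one prescribed signal, $2n-1$ measurements already give $\rho=1/2$ \cite{LFGKC}. So a better bound has to use the fact that the designer does not know the signal.

\medskip\noindent{\bf Our contribution}: Let $m\le\delta n$, with $\delta$ fixed and $n$ large.
\begin{itemize}
\item Every matrix has a signal with $\rho\ge\frac12+\frac{\sqrt{\delta+1}-1}{\delta}-o(1)$. For a tight frame, almost all signals are this slow (Theorem~\ref{thm:main}). We assume nothing about randomness, coherence or row norms.
\item Gaussian matrices have $\rho\to\frac12+\frac{\sqrt{\delta-1}}{\delta}$ (Theorem~\ref{thm:gauss}). Both expressions equal $\frac12+\delta^{-1/2}+O(1/\delta)$, so the constant in front of $\delta^{-1/2}$ is sharp. For incoherent equal-norm frames our lower bound equals the Gaussian rate (Theorem~\ref{thm:flat}).
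\item Over-relaxation and momentum remove the term $\frac12$. The term $\delta^{-1/2}$ remains, for every matrix and every tuning (Section~\ref{sec:ext}).
\end{itemize}
For example, without resampling no matrix with $\delta<8$ has the factor $3/4$ of \cite{NJS} at all signals. At a fixed signal, Gaussian matrices reach that rate at $\delta=8+4\sqrt3$.

\medskip\noindent{\bf What is left open}: For general frames at a fixed $\delta$, our bounds differ by a little less than $1/\delta$. We do not know if the Gaussian rate is exactly optimal among all tight frames. Our proof uses compactness, so it does not say how large $n$ must be in terms of $\delta$.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:algo} defines the rate. The main results are in Section~\ref{sec:main}, and variants of the algorithm are treated in Section~\ref{sec:ext}. The appendices contain the remaining proofs.

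\subsection{Related Work}\label{sec:rel}
{\bf Convergence of Alternating Minimization}: Chen, Fannjiang and Liu \cite{CFL} identified the local rate with a squared second singular value, and Lemma~\ref{lem:rate} restates their calculation. Zhang \cite{Zhang} studied random initialization. Chandrasekher, Pananjady and Thrampoulidis \cite{CPT} found sharp rates for real Gaussian measurements with resampling, where convergence is superlinear. Dudeja and Bakhshizadeh \cite{DB} showed that linearized message passing behaves on subsampled Hadamard matrices as it does on Haar matrices. The quantitative rates in these works are for specific random models.

\medskip\noindent{\bf Fisher Information of Quantum Measurements}: A tight frame is a rank-one quantum measurement, and $1-\rho$ is the fraction of the quantum Fisher information that it retains in the worst direction. In this language, $\rho\ge1/2$ follows from the Gill--Massar inequality \cite{GM}. Li et al.\ \cite{LFGKC} attain equality at a given state, and Zhu and Hayashi \cite{ZH} show that finitely many outcomes cannot attain it at all states. Yang, Xiao and Zhu \cite{YXZ} prove Fisher information guarantees that are uniform over states, using projective designs and sampled measurements with $O(n)$ outcomes. Such guarantees are upper bounds on $\rho$.

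\medskip\noindent{\bf Alon--Boppana Bounds}: The normalized second eigenvalue of a large $d$-regular graph is at least $2\sqrt{d-1}/d-o(1)$ \cite{Nilli}. The same number appears here as $2\rho-1$, with the redundancy in place of the degree. Our test vectors follow the non-backtracking constructions for irregular and weighted graphs \cite{Hoory,ST}. For frames, Haikin, Zamir and Gavish \cite{HZG} proved sharp lower bounds on low-order moments under independent erasures. Our phases are not independent, and we need the edge of the spectrum.

\medskip\noindent{\bf Freeness with Amalgamation}: Random matrices with inhomogeneous entries are often asymptotically free over the diagonal \cite{Shl,ACDGM}, and Popa \cite{Popa} studied freeness over subalgebras of ultraproducts. Lemma~\ref{lem:free} is in the same spirit. It uses all sparse matrices as the base algebra, so that dependence between phases is absorbed there.

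\section{Notation}\label{sec:not}
We write $X^*$ for the adjoint, $X^\dagger$ for the pseudoinverse, $\bar X$ for the entrywise conjugate and $\circ$ for the entrywise product. The inner product is $\ip{v}{w}=v^*w$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We set $\Ph(z)=z/|z|$, applied entrywise, and let $\dist(v,w)$ be the sine of the angle between the complex lines through $v$ and $w$. A standard complex Gaussian has $\E|\xi|^2=1$.

Throughout, $A$ has rank $n$ and no zero row. Its range is $L$, and $P=AA^\dagger$ is the orthogonal projection onto $L$. We call $A$ a \emph{tight frame} if $A^*A=I$. A \emph{random signal} for $A$ is $\xo=A^\dagger\xi$, with $\xi$ standard Gaussian in $\C^m$. Thus $z=A\xo$ is a standard Gaussian vector in $L$. For a tight frame, the direction of a random signal is uniform on the sphere.

\section{Algorithm}\label{sec:algo}
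We study the iteration of \cite[Algorithm~1]{NJS}, from any starting point near the solution.

\begin{algorithm}[h]
\caption{Alternating minimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $y$, $x^0$
\FOR{$t=0,1,2,\dots$}
\STATE $x^{t+1}\leftarrow T(x^t):=A^\dagger\big(y\circ\Ph(Ax^t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose $z=A\xo$ has no zero entry, as is the case for almost every signal. Let $u=\Ph(z)$, and define a real-linear map on $L$ by
\begin{equation}\label{eq:H}
Hv=P(u\circ u\circ\bar v).
\end{equation}
It is a contraction, and it is symmetric for the inner product $\re\ip{\cdot}{\cdot}$. It satisfies $Hz=z$ and $H(iv)=-iHv$. So its eigenvalues are $\pm1$ on $\C z$ and $\pm\sigma_1,\dots,\pm\sigma_{n-1}$ on $L\cap z^\perp$, where $1\ge\sigma_1\ge\dots\ge\sigma_{n-1}\ge0$. We define the \emph{rate}
\[
\rho(A,\xo)=\frac{1+\sigma_1}{2}.
\]

\begin{lemma}[cf.\ \cite{CFL}]\label{lem:rate}
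Suppose $\dist(x^t,\xo)\le M\lambda^t\dist(x^0,\xo)$ for some $M$, all $t$, and all $x^0$ near $\xo$. Then $\lambda\ge\rho(A,\xo)$. Conversely, such a bound holds whenever $\rho(A,\xo)<\lambda<1$.
\end{lemma}
\begin{proof}
The derivative of $w\mapsto y_j\Ph(w)$ at $z_j$ is $v\mapsto\frac12(v-u_j^2\bar v)$. Hence, in the coordinates $v=Ax$, the derivative of $T$ at $\xo$ is $\frac12(I-H)$. Since $T(cx)=\Ph(c)T(x)$, the map $T$ acts smoothly on projective space near the fixed point $[\xo]$. Its derivative there is similar to the restriction of $\frac12(I-H)$ to $L\cap z^\perp$, which has spectral radius $\rho$. For the first claim, let $x^0\to\xo$ and then $t\to\infty$. For the second, use a norm in which this derivative has norm less than $\lambda$.
\end{proof}

If $A$ is a tight frame and $\|\xo\|=1$, the numbers $|z_j|^2$ are the outcome probabilities of a quantum measurement. In a unit direction $h\perp\xo$, with $v=Ah$, their Fisher information is $4\|\re(\bar u\circ v)\|^2=2(1+\re\ip{v}{Hv})$. The quantum Fisher information is $4$. So the smallest ratio of the two is $1-\rho$, and all our statements about $\rho$ for tight frames apply to this ratio.

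\section{Main Results: Analysis}\label{sec:main}
Table~\ref{tab} summarizes the rates. Our first result applies to every matrix.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
 & Rate as $n\to\infty$ & $\delta=6$\\ \hline
Any matrix \cite{GM,CFL} & $\ge\frac12$ & $0.500$\\ \hline
Any matrix (Theorem~\ref{thm:main}) & $\ge\frac12+(\sqrt{\delta+1}-1)/\delta$ & $0.774$\\ \hline
Any flat matrix (Theorem~\ref{thm:flat}) & $\ge\frac12+\sqrt{\delta-1}/\delta$ & $0.873$\\ \hline
Gaussian matrix (Theorem~\ref{thm:gauss}) & $=\frac12+\sqrt{\delta-1}/\delta$ & $0.873$\\ \hline
\end{tabular}
\caption{The rate of Algorithm~\ref{alg} at a random signal, with $m=\delta n$. The last column gives rounded values at the redundancy used in \cite[Figure~3(b)]{NJS}.}\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
For every $\delta\ge2$ and $\eps>0$ there are $c>0$ and $n_0$ with the following property. Let $A\in\C^{m\times n}$ with $n\ge n_0$ and $m\le\delta n$, and let $\xo$ be a random signal for $A$. With probability at least $1-e^{-cn}$, at least $cn$ of the $\sigma_j$ exceed $2(\sqrt{\delta+1}-1)/\delta-\eps$. In particular,
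\[
\rho(A,\xo)\ge\frac12+\frac{\sqrt{\delta+1}-1}{\delta}-\eps .
\]
\end{theorem}

\noindent\textbf{Remark}: Randomizing the frame does not help. By Fubini's theorem, for any distribution over tight frames there is a fixed signal at which the bound holds with probability at least $1-e^{-cn}$.

\medskip
Call $A$ \emph{$\mu$-flat} if every entry of $P-\frac nmI$ has modulus at most $\mu$. Equal-norm tight frames with coherence at most $\mu$ are $\mu$-flat. The $J$ Gaussian illumination filters of \cite[Section~6]{NJS} are $o(1)$-flat with high probability. Indeed, for those filters each entry of $P-\frac1JI$ has mean zero and is an average of $n$ bounded independent terms.

\begin{theorem}\label{thm:flat}
For every $\delta\ge2$ and $\eps>0$ there are $\mu,c>0$ and $n_0$ with the following property. If $n\ge n_0$, $2n\le m\le\delta n$ and $A$ is $\mu$-flat, then with probability at least $1-e^{-cn}$ a random signal satisfies
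\[
\rho(A,\xo)\ge\frac12+\frac{\sqrt{\delta-1}}{\delta}-\eps .
\]
\end{theorem}

The matching upper bound follows from classical random matrix results (Appendix~\ref{app:gauss}).

\begin{theorem}\label{thm:gauss}
Let $m/n\to\delta>2$. Suppose $A$ has independent standard complex Gaussian entries, or is a uniformly random tight frame. For any $\xo\ne0$ chosen independently of $A$, the rate $\rho(A,\xo)$ converges in probability to $\frac12+\frac{\sqrt{\delta-1}}{\delta}$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:flat}]
Let $s=2(\sqrt{\delta+1}-1)/\delta$, the positive root of $s^2=4(1-s)/\delta$. We may assume $\eps<s$. Put $f(t)=\max(|t|-s+\eps,0)$. We claim that for some $a>0$, all large $n$ and all admissible $A$,
\begin{equation}\label{eq:claim}
\E\tr f(H)\ge2am .
\end{equation}
Given this, Lemma~\ref{lem:conc} shows that $\tr f(H)\ge am$ except with exponentially small probability. As $0\le f\le1$ on $[-1,1]$, at least $am/2-1$ of the $\sigma_j$ then exceed $s-\eps$.

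Suppose \eqref{eq:claim} fails. Then there is a sequence of matrices with $n\to\infty$ and $\frac1m\E\tr f(H)\to0$. Appendix~\ref{app:limit} constructs a limit $\sH$ of the operators $H$, a limit $p\ge1/\delta$ of $n/m$, and an operator $\sC$ that records the entries of $P$ that do not tend to zero. The limiting trace is faithful, so $f(\sH)=0$ and $\|\sH\|\le s-\eps$. On the other hand, we prove two inequalities:
\begin{enumerate}
\item $\|\sH\|\ge\|\sC\|$ (Lemma~\ref{lem:local}), and
\item $\|\sH\|\ge2\sqrt{p\,(1-\|\sC\|)}$ (Lemma~\ref{lem:tree}).
\end{enumerate}
Together they give $\|\sH\|^2\ge4(1-\|\sH\|)/\delta$. Hence $\|\sH\|\ge s$, a contradiction.

For Theorem~\ref{thm:flat}, take $s=2\sqrt{\delta-1}/\delta$. If \eqref{eq:claim} fails for every $\mu$, we can choose the sequence to be $o(1)$-flat. Then $\sC$ is the scalar $p\in[1/\delta,1/2]$, and the second inequality gives $\|\sH\|\ge2\sqrt{p(1-p)}\ge s$.
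\end{proof}

\noindent{\bf Intuition and key challenge}: Split $P$ into a sparse part, made of its large entries, and a diffuse part. Each causes slow convergence in its own way.

A large sparse part means that $L$ has many vectors with much of their mass on a few coordinates. A random signal happens to be aligned with some of them on those coordinates. Rotating the phase of such a component changes $y$ very little there, so the algorithm corrects it slowly. This is the first inequality.

The diffuse part sends a vector to many coordinates whose phases are nearly independent of the ones already used. Alternating it with the phases is like walking outward on a tree, and this gives the factor $2$ in the second inequality.

The challenge is that phases at coordinates linked by the sparse part can be strongly correlated. Their contributions might cancel and slow the growth of the tree. The following inequality rules this out. It holds because the phases come from a Gaussian vector whose covariance is the same matrix $P$.

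\begin{lemma}\label{lem:key}
Let $z$ be a standard Gaussian vector in $L$, and let $U=\Diag(\Ph(z))^2$. Then
\[
\tr\Big(P\,\big(\E[U\bar PU^*]\big)^{1/2}\Big)\ge n\sqrt{n/m}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:key}. We can now determine the optimal redundancy.

\begin{corollary}
For $0<\eps\le1/4$, let $\delta(\eps)$ be the infimum of the $\delta$ for which there are tight frames with $n\to\infty$, $m\le\delta n$, and $\rho\le\frac12+\eps$ at half or more of all unit signals. Then
\[
\eps^{-2}-2\eps^{-1}\le\delta(\eps)\le\eps^{-2}.
\]
\end{corollary}
\begin{proof}
We have $(\sqrt{\delta+1}-1)/\delta=1/(1+\sqrt{\delta+1})$, which exceeds $\eps$ when $\delta<\eps^{-2}-2\eps^{-1}$. So Theorem~\ref{thm:main} gives the lower bound. At $\delta=\eps^{-2}$ we have $\sqrt{\delta-1}/\delta<\eps$, so Theorem~\ref{thm:gauss} and Fubini's theorem give the upper bound.
\end{proof}

\section{Momentum, Resampling and Unbalanced Matrices}\label{sec:ext}
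We now examine three ways in which one might try to get around Theorem~\ref{thm:main}.

\medskip\noindent{\bf Momentum}: For real parameters $\alpha,\beta$, consider the heavy-ball iteration \cite{Polyak}
\[
\tilde x=x^t+\alpha\big(T(x^t)-x^t\big)+\beta(x^t-x^{t-1}),\qquad x^{t+1}=\frac{\|y\|}{\|A\tilde x\|}\,\tilde x .
\]
On $L\cap z^\perp$ its linearization is $v^{t+1}=(1+\beta)v^t-\frac\alpha2(I+H)v^t-\beta v^{t-1}$. Let $\rho_{\rm mom}(A,\xo)$ be the least spectral radius of this recursion over all $\alpha,\beta$. The parameters may depend on both $A$ and $\xo$.

\begin{corollary}\label{cor:mom}
On the event of Theorem~\ref{thm:main}, $\rho_{\rm mom}\ge\frac{1}{1+\sqrt{\delta+1}}-\eps$. In the setting of Theorem~\ref{thm:gauss}, $\rho_{\rm mom}\to\frac{1}{\sqrt{\delta-1}}$ in probability.
\end{corollary}
At $\delta=6$, momentum improves the Gaussian rate from $0.873$ to $0.447$. For large $\delta$, changing the matrix can improve it further only by a factor $1-O(\delta^{-1/2})$.

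\medskip\noindent{\bf Resampling}: In \cite[Algorithm~2]{NJS} the matrix is independent of the current error, so the error cannot settle into a slow direction.

\begin{proposition}\label{prop:fresh}
Let $A$ be Gaussian with $m/n\to\delta>1$, and let $\xo\perp h$ be fixed unit vectors. Then, in probability,
\[
\lim_{s\to0}\frac{\dist(T(\xo+sh),\xo)}{\dist(\xo+sh,\xo)}\longrightarrow\frac12\sqrt{\frac{\delta}{\delta-1}} .
\]
\end{proposition}
So a factor $\frac12+\eps$ per step needs fresh batches of size about $n/(4\eps)$, while a reused matrix needs about $n/\eps^2$ rows however it is designed. Resampling changes the rate itself, and is not only a device of proof.

\medskip\noindent{\bf Unbalanced Matrices}: For a general $A$, the slow signals of Theorem~\ref{thm:main} are typical for the norm $\|Ax\|$. They can be rare for the norm $\|x\|$, as a rescaled measurement of the type in \cite{LFGKC} shows.

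Let $m=2n-1$, and let $f_0,\dots,f_{m-1}$ be an orthonormal basis of $\R^m$ in which $f_0$ has equal entries. Let $A_t$ have columns $tf_0$ and $(f_{2j-1}+if_{2j})/\sqrt2$ for $1\le j<n$. The range $L$ does not depend on $t$. At $z=f_0$ we have $\sigma_1=0$, since $\sum_jv_j^2=0$ on $L\cap f_0^\perp$. If $\xo_1\neq0$, then $A_t\xo/t\to\xo_1f_0$ as $t\to\infty$, and so $\rho(A_t,\xo)\to\frac12$. Hence the statement about uniformly random signals fails for arbitrarily ill-conditioned matrices.

\begin{thebibliography}{99}\small
\bibitem{AP} C.~Anantharaman and S.~Popa. \emph{An Introduction to II$_1$ Factors}. Book manuscript.
\bibitem{ACDGM} B.~Au, G.~C\'ebron, A.~Dahlqvist, F.~Gabriel, and C.~Male. Freeness over the diagonal for large random matrices. \emph{Ann. Probab.}, 49, 2021.
\bibitem{Bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{CPT} K.~A. Chandrasekher, A.~Pananjady, and C.~Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859, 2021.
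\bibitem{CFL} P.~Chen, A.~Fannjiang, and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. \emph{J. Fourier Anal. Appl.}, 24, 2018.
\bibitem{DB} R.~Dudeja and M.~Bakhshizadeh. Universality of linearized message passing for phase retrieval with structured sensing matrices. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem{Fienup} J.~R. Fienup. Phase retrieval algorithms: a comparison. \emph{Applied Optics}, 21, 1982.
\bibitem{Forr} P.~J. Forrester. Quantum conductance problems and the Jacobi ensemble. \emph{J. Phys. A}, 39, 2006.
\bibitem{GS} R.~W. Gerchberg and W.~O. Saxton. A practical algorithm for the determination of phase from image and diffraction plane pictures. \emph{Optik}, 35, 1972.
\bibitem{GM} R.~D. Gill and S.~Massar. State estimation for large ensembles. \emph{Phys. Rev. A}, 61:042312, 2000.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
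\bibitem{HZG} M.~Haikin, R.~Zamir, and M.~Gavish. Frame moments and Welch bound with erasures. In \emph{ISIT}, 2018.
\bibitem{Hoory} S.~Hoory. A lower bound on the spectral radius of the universal cover of a graph. \emph{J. Combin. Theory Ser. B}, 93, 2005.
\bibitem{HPS} C.~Houdr\'e, V.~P\'erez-Abreu, and D.~Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.}, 4, 1998.
\bibitem{LFGKC} N.~Li, C.~Ferrie, J.~A. Gross, A.~Kalev, and C.~M. Caves. Fisher-symmetric informationally complete measurements for pure states. \emph{Phys. Rev. Lett.}, 116:180402, 2016.
\bibitem{NJS} P.~Netrapalli, P.~Jain, and S.~Sanghavi. Phase retrieval using alternating minimization. \emph{IEEE Trans. Signal Process.}, 63, 2015. arXiv:1306.0160.
\bibitem{Nilli} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 91, 1991.
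\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
\bibitem{Polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.
\bibitem{Popa} S.~Popa. Independence properties in subalgebras of ultraproduct II$_1$ factors. \emph{J. Funct. Anal.}, 266, 2014.
\bibitem{Shl} D.~Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{Int. Math. Res. Not.}, 1996.
\bibitem{ST} N.~Srivastava and L.~Trevisan. An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In \emph{SODA}, 2018.
\bibitem{Wachter} K.~W. Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.}, 8, 1980.
\bibitem{Wald} I.~Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
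\bibitem{YXZ} Z.~Yang, B.~Xiao, and H.~Zhu. Sharp uniform Fisher information bounds from projective designs. arXiv:2611.17288, 2026.
\bibitem{Zhang} T.~Zhang. Phase retrieval by alternating minimization with random initialization. arXiv:1812.01255, 2018.
\bibitem{ZH} H.~Zhu and M.~Hayashi. Universally Fisher-symmetric informationally complete measurements. \emph{Phys. Rev. Lett.}, 120:030404, 2018.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of the key lemma}\label{app:key}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\xi_1,\xi_2$ be jointly circular standard complex Gaussians with $\E\xi_1\bar\xi_2=r$. For $s,t\ge0$ put $\Delta=(1+s)(1+t)-st|r|^2$. The weight $e^{-s|\xi_1|^2-t|\xi_2|^2}$ has mean $1/\Delta$, and tilting by it changes the covariance $r$ to $r/\Delta$. By Wick's formula,
\[
\E\big[\xi_1^2\bar\xi_2^{\,2}e^{-s|\xi_1|^2-t|\xi_2|^2}\big]=\frac{2r^2}{\Delta^3}
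=r^2\sum_{l\ge1}l(l+1)\frac{(st|r|^2)^{l-1}}{((1+s)(1+t))^{l+2}} .
\]
Integrate over $s$ and $t$, using $\int_0^\infty s^{l-1}(1+s)^{-l-2}ds=\frac1{l(l+1)}$. This gives
\[
\E\big[\Ph(\xi_1)^2\,\overline{\Ph(\xi_2)}{}^{\,2}\big]=r^2\sum_{l\ge1}c_l|r|^{2l-2},\qquad c_l=\frac1{l(l+1)},\quad\sum_{l\ge1}c_l=1 .
\]

Let $r_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$, and let $Q_l$ have entries $r_{ij}^l$. Each $Q_l$ is positive semidefinite with unit diagonal. Since $r_{ij}^2\bar P_{ij}=|r_{ij}|^2P_{ij}$, we get
\[
\E[U\bar PU^*]=\sum_{l\ge1}c_l\,Q_l\circ P_l,\qquad\text{where }P_l=\bar Q_l\circ P\succeq0,\quad\tr P_l=n .
\]
The map $X\mapsto Q_l\circ X$ is positive and unital. Kadison's inequality \cite{Bhatia} therefore gives $(Q_l\circ P_l^{1/2})^2\preceq Q_l\circ P_l$. The square root is operator concave and operator monotone, so
\[
\big(\E[U\bar PU^*]\big)^{1/2}\succeq\sum_lc_l\,(Q_l\circ P_l)^{1/2}\succeq\sum_lc_l\,Q_l\circ P_l^{1/2}.
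\]
Finally, $\tr(P(Q_l\circ X))=\tr(P_lX)$ for every $X$. So the trace in the lemma is at least $\sum_lc_l\tr P_l^{3/2}$. By convexity, $\tr P_l^{3/2}\ge m(n/m)^{3/2}$.
\end{proof}

\subsection{Smoothing and concentration}
Define the Hermitian $2m\times2m$ matrices
\[
\hat P=\begin{pmatrix}P&0\\0&\bar P\end{pmatrix},\qquad
\hat K=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad
\hat H=\hat P\hat K\hat P .
\]
For $v\in L$ we have $\hat H(v,\bar v)=(Hv,\overline{Hv})$. So $\hat H$ has the $2n$ eigenvalues of $H$, and its other eigenvalues are zero.

For $\eta>0$, let $\hat K_\eta$ be $\hat K$ with $u_j^2$ replaced by $z_j^2/(|z_j|^2+\eta)$. This function of $z_j$ is smooth, bounded by $1$, and $O(\eta^{-1/2})$-Lipschitz. The density of $|z_j|^2$ is at most $1/P_{jj}$, so
\begin{equation}\label{eq:smooth}
\E\|(\hat K-\hat K_\eta)\hat P\|_F^2=2\sum_jP_{jj}\,\E\frac{\eta^2}{(|z_j|^2+\eta)^2}\le2m\eta .
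\end{equation}

\begin{lemma}\label{lem:conc}
For each $a>0$ there is $c>0$ such that, for every $A$ and every $1$-Lipschitz $f$ with $f(0)=0$,
\[
\Pr\big[\,|\tr f(H)-\E\tr f(H)|>am\,\big]\le3e^{-cm}.
\]
\end{lemma}
\begin{proof}
Let $Y=\tr f(\hat P\hat K_\eta\hat P)$ and $Z=\|(\hat K-\hat K_\eta)\hat P\|_F$. By the Hoffman--Wielandt inequality, $|\tr f(H)-Y|\le\sqrt{2m}\,Z$, and $Y$ is an $O(\sqrt{m/\eta})$-Lipschitz function of $z$. Also $Z$ is $O(\eta^{-1/2})$-Lipschitz, and $\E Z\le\sqrt{2m\eta}$ by \eqref{eq:smooth}.

Take $\eta=(a/12)^2$. By Gaussian concentration, $|Y-\E Y|\le am/2$ and $Z\le2\sqrt{2m\eta}$, except with probability $3e^{-cm}$. The total deviation is then at most $am/2+6m\sqrt\eta=am$.
\end{proof}

\subsection{The limit operators}\label{app:limit}
Fix a sequence of matrices $A$ with $n\to\infty$ and $m\le\delta n$, and a free ultrafilter. Until the end of Appendix~\ref{app:two}, limits and $o(\cdot)$ are taken along the ultrafilter. Let $p=\lim n/m$. We write $z$ as a linear function, of norm at most $1$, of a standard Gaussian vector $g\in\R^{2n}$.

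Consider sequences of $2m\times2m$ matrices that depend on $g$ and have uniformly bounded operator norm. Put
\[
\tau(X)=\lim\tfrac1{2m}\E\tr X,\qquad\ip XY=\tau(X^*Y),\qquad\|X\|_2^2=\ip XX .
\]
Identifying $X$ with $Y$ when $\|X-Y\|_2=0$ gives the tracial ultraproduct $\cM$. We use the following standard facts \cite{AP}.
\begin{itemize}
\item $\cM$ is a von Neumann algebra, and $\tau$ is a faithful normal trace. Continuous functions of self-adjoint elements can be computed term by term.
\item The orthogonal projection onto a von Neumann subalgebra is a conditional expectation. It is positive, preserves $\tau$, and commutes with multiplication by that subalgebra on either side.
\item Every element of the von Neumann algebra generated by a unital $*$-subalgebra is a $\|\cdot\|_2$-limit of a norm-bounded sequence from that subalgebra (Kaplansky's theorem).
\end{itemize}
Note that the operator norm in $\cM$ does not see $o(m)$ outlying eigenvalues.

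We need three von Neumann subalgebras.
\begin{itemize}
\item $\cD$ consists of the deterministic sequences. The conditional expectation onto it is $\E$.
\item $\cB$ is generated by the $*$-algebra $\cB_0$ of deterministic sequences with a bounded number of nonzero entries in each row and column. The conditional expectation onto it is denoted $\Phi$.
\item $\cL$ is generated by the $*$-algebra $\cL_0$ of finite sums of products $NS$. Here $S$ is a deterministic permutation matrix and $N=\Diag(d(g))$ is a \emph{smooth diagonal}. This means that $d:\R^{2n}\to\C^{2m}$ is smooth, and that its entries and the operator norm of its Jacobian are bounded uniformly in $g$ and $n$.
\end{itemize}
A bipartite graph of bounded degree is a union of boundedly many matchings, so $\cB_0\subset\cL_0$. Also $\E\cL_0\subset\cB_0$. Hence $\cB\subset\cD\cap\cL$, $\Phi=\Phi\circ\E$, and $\Phi=\E$ on $\cL$.

Let $\sP$ and $\sH$ be the classes of $\hat P$ and $\hat H$. The sparse and diffuse parts of $\sP$ are
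\[
\sC=\Phi(\sP),\qquad\sW=\sP-\sC .
\]
They satisfy $0\le\sC\le1$, $\tau(\sC)=p$ and $\Phi(\sW^2)=\sC-\sC^2$. If the matrices are $o(1)$-flat, then $\sP-p$ is orthogonal to $\cB_0$, and so $\sC=p$.

The matrices $\hat K_\eta$ define elements of $\cL_0$. Each is $\hat K$ times a positive diagonal contraction that increases as $\eta\downarrow0$. So they converge in $\|\cdot\|_2$ to a self-adjoint $\sK\in\cL$. By \eqref{eq:smooth}, $\sK\sP$ is the class of $\hat K\hat P$, and in particular $\sH=\sP\sK\sP$. The substitution $z\mapsto iz$ preserves the law of $z$ and changes the sign of $\sK$. Therefore
\begin{equation}\label{eq:odd}
\E X=0\quad\text{if $X$ is a product of elements of $\cD$ and an odd number of factors $\sK$.}
\end{equation}

Let $\cD^\circ$ and $\cL^\circ$ be the kernels of $\Phi$ in $\cD$ and $\cL$. The next lemma says that $\cD$ and $\cL$ are free with amalgamation over $\cB$.

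\begin{lemma}\label{lem:free}
If $k\ge1$, $N_1,\dots,N_k\in\cL^\circ$ and $V_1,\dots,V_{k-1}\in\cD^\circ$, then
$\E[N_1V_1N_2\cdots V_{k-1}N_k]=0$.
\end{lemma}
\begin{proof}
By Kaplansky's theorem and linearity, we may take each $N_a$ to be a mean-zero smooth diagonal times a permutation. The permutations can be absorbed into the $V_a$, and the last one can be dropped. So assume $N_a=\Diag(d_a(g))$ with $\E d_a=0$.

Call a bounded sequence $Y$ \emph{diffuse} if $\sum_{i,j}\E|Y_{ij}|^4=o(m)$. We prove two statements by induction on $k$, for all $V_a\in\cD^\circ$:
\[
(\mathrm i)_k:\ V_0N_1V_1\cdots N_kV_k\text{ is diffuse};\qquad
(\mathrm{ii})_k:\ \big\|\E[N_1V_1\cdots V_{k-1}N_k]\big\|_F^2=o(m).
\]

\noindent{\bf Base cases}: Statement $(\mathrm{ii})_1$ is trivial. For $(\mathrm i)_0$, let $V\in\cD^\circ$, and let $V'$ keep only the entries of $V$ of modulus above $\theta$. Each row and column has at most $\|V\|^2/\theta^2$ such entries, so $V'\in\cB_0$. Hence $\|V'\|_F^2=\tr(V'^*V)=o(m)$. It follows that $\sum|V_{ij}|^4\le\theta^2\|V\|_F^2+o(m)$, and $\theta$ is arbitrary.

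\smallskip\noindent{\bf Proof of $(\mathrm{ii})_k$}: For smooth Lipschitz $\phi,\psi$ with $\E\phi=0$, the Gaussian covariance identity \cite{HPS} states that
\[
\E[\phi\psi]=\int_0^1\E\big[\nabla\phi(g_t)\cdot\nabla\psi(g)\big]dt,\qquad g_t=tg+\sqrt{1-t^2}\,g',
\]
where $g'$ is an independent copy of $g$. Apply it with $\phi=d_{1,i}$ and $\psi=(V_1N_2\cdots N_k)_{ij}$. This gives
\[
\E[N_1V_1\cdots N_k]=\sum_{a=2}^k\int_0^1\E\big[(G_{a,t}\circ Y_a)Z_a\big]dt .
\]
Here $Y_a=V_1N_2\cdots V_{a-1}$, the matrix $Z_a$ is the product of the factors to the right of $N_a$, and $(G_{a,t})_{il}=\nabla d_{1,i}(g_t)\cdot\nabla d_{a,l}(g)$. The matrix $G_{a,t}$ is a product of two Jacobians, so it has bounded norm, and $\sum_{i,l}|(G_{a,t})_{il}|^4=O(m)$. By $(\mathrm i)_{a-2}$, $Y_a$ is diffuse. Cauchy--Schwarz now gives $\E\|G_{a,t}\circ Y_a\|_F^2=o(m)$, uniformly in $t$. Since $Z_a$ is bounded, $(\mathrm{ii})_k$ follows.

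\smallskip\noindent{\bf Proof of $(\mathrm i)_k$}: Let $Y=V_0N_1\cdots N_kV_k$. By $(\mathrm{ii})_k$, $\sum_{i,j}|\E Y_{ij}|^4=o(m)$. For the fluctuations we use the Gaussian inequality $\E|\psi-\E\psi|^4=O(\E\|\nabla\psi\|^4)$ \cite{Pisier}.

For each $a$ write $Y=Y_a'N_aZ_a'$. Let $E_a$ and $F_a$ be the matrices of squared moduli of the entries of $Y_a'$ and $Z_a'$. The bound on the Jacobians gives $\|\nabla Y_{ij}\|^2=O(\sum_a(E_aF_a)_{ij})$. The rows and columns of $F_a$ have bounded sums, so $\|F_a\|=O(1)$. Therefore
\[
\sum_{i,j}\E\|\nabla Y_{ij}\|^4=O\Big(\sum_a\E\|E_aF_a\|_F^2\Big)=O\Big(\sum_a\E\|E_a\|_F^2\Big).
\]
This is $o(m)$, because $Y_a'$ is diffuse by $(\mathrm i)_{a-1}$.
\end{proof}

A \emph{word} of length $r\ge1$ is a product of $r$ factors taken alternately from $\cD^\circ$ and $\cL^\circ$. A word of length $0$ is an element of $\cB$. Multiplying by an element of $\cB$ preserves the length. Lemma~\ref{lem:free} implies that $\Phi$ vanishes on words of positive length. This has two standard consequences.
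\begin{itemize}
\item[(F1)] Words of different lengths are orthogonal.
\item[(F2)] For a word $a_1\cdots a_r$ and $X\in\cB$,
\[
\Phi(a_1\cdots a_rXa_r^*\cdots a_1^*)=\Phi\big(a_1\cdots a_{r-1}\Phi(a_rXa_r^*)a_{r-1}^*\cdots a_1^*\big).
\]
\end{itemize}
For both, look at the place where the two words meet. If the adjacent factors come from the same algebra, split their product $Y$ as $\Phi(Y)+(Y-\Phi(Y))$. The second term leaves a word of positive length and contributes nothing. This proves (F2), and repeating it proves (F1).

\subsection{Proof of the two inequalities}\label{app:two}

\begin{lemma}\label{lem:local}
$\|\sC\|\le\|\sH\|$.
\end{lemma}
\begin{proof}
Let $\sigma=\|\sH\|$. We show that a typical column of $PX$ has at most a fraction $\sigma$ of its mass on large entries, and then apply this to a spectral projection $X$ of $\sC$.

\smallskip\noindent{\bf Step (1)}: For a standard complex Gaussian $\xi$ and $t>0$, the identity $|w|^{-2}=\int_0^\infty e^{-s|w|^2}ds$ gives
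\begin{equation}\label{eq:align}
\E\,\Ph(t+\xi)^2=\int_0^\infty\frac{t^2e^{-t^2s/(1+s)}}{(1+s)^3}ds=1-\frac{1-e^{-t^2}}{t^2}\ge\max(0,1-t^{-2}).
\end{equation}
Fix $v\in L$ with $0<\|v\|\le1$. Put $\zeta=\ip vz/\|v\|$ and $v'=\Ph(\zeta)v$. Given $\zeta$, the coordinate $z_j$ is circular Gaussian with mean $\zeta v_j/\|v\|$ and variance at most $1$. Moreover $\re\ip{v'}{Hv'}=\re\sum_ju_j^2\,\overline{v_j'}{}^{\,2}$. So for any $\theta>0$ and $R>1/\theta$, \eqref{eq:align} shows that on the event $|\zeta|\ge R$,
\begin{equation}\label{eq:cond}
\E\big[\re\ip{v'}{Hv'}\,\big|\,\zeta\big]\ge\big(1-(R\theta)^{-2}\big)\sum_{j:\,|v_j|>\theta}|v_j|^2 .
\end{equation}
This event has probability $e^{-R^2}$.

\smallskip\noindent{\bf Step (2)}: Let $X$ be a deterministic sequence of $m\times m$ contractions, and let $v_l$ be the nonzero columns of $PX$. Define $\zeta_l$ and $v_l'$ as above. Fix $\eps>0$, and let $\Pi$ be the spectral projection of $H$ for the eigenvalues above $\sigma+\eps$. By the definition of $\sigma$, $\E\rank\Pi=o(m)$. We have
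\[
\re\ip{v_l'}{Hv_l'}\le(\sigma+\eps)\|v_l\|^2+\|\Pi v_l'\|^2,\qquad\sum_l\|\Pi v_l'\|^2\le\rank\Pi .
\]
The second bound holds because $\sum_l|\ip e{v_l}|^2\le1$ for every unit vector $e$. Multiply the first bound by the indicator of $|\zeta_l|\ge R$, take expectations, and sum over $l$. By \eqref{eq:cond},
\[
\big(1-(R\theta)^{-2}\big)\sum_{|(PX)_{jl}|>\theta}|(PX)_{jl}|^2\le(\sigma+\eps)\|PX\|_F^2+e^{R^2}o(m).
\]
Regard $X$ as an element of $\cD$ supported on the upper left block. Divide by $2m$ and take the limit. Then let $R\to\infty$ and $\eps\to0$. For every $\theta>0$ we obtain
\[
\lim\frac1{2m}\sum_{|(PX)_{jl}|>\theta}|(PX)_{jl}|^2\le\sigma\|\sP X\|_2^2 .
\]

\smallskip\noindent{\bf Step (3)}: Suppose $S\in\cB_0$ has at most $d$ nonzero entries per row. Cauchy--Schwarz on its support gives $|\ip S{\sP X}|^2\le\|S\|_2^2(\sigma\|\sP X\|_2^2+d\theta^2)$. Let $\theta\to0$ and take the supremum over $S$. This gives
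\[
\|\Phi(\sP X)\|_2^2\le\sigma\|\sP X\|_2^2 .
\]
The projections onto the two blocks lie in $\cB$ and commute with $\sP$, so $\sC$ is block diagonal. Its blocks are complex conjugates and have the same norm. Let $X\in\cB$ be the spectral projection of the upper block for $(\sigma,\infty)$. The last display becomes $\tau(\sC^2X)\le\sigma\tau(\sC X)$, which forces $X=0$.
\end{proof}

\begin{lemma}\label{lem:tree}
$\|\sH\|\ge2\sqrt{p\,(1-\|\sC\|)}$.
\end{lemma}
\begin{proof}
Let $\sigma=\|\sH\|$ and fix $\kappa>0$. For $X\in\cB$ define
\[
\Gamma(X)=\Phi(\sK\sW X\sW\sK),\qquad\Lambda=\Gamma(1),\qquad b=(\Lambda+\kappa)^{-1/2},\qquad\Theta(X)=b\,\Gamma(X)\,b .
\]
By \eqref{eq:odd}, $\sK\in\cL^\circ$, so $R=b\sK\sW$ is a word of length $2$. By (F2),
\[
\Lambda=\E[\sK(\sC-\sC^2)\sK],\qquad\Phi(R^kXR^{*k})=\Theta^k(X).
\]
Also $0\le\Theta(1)\le1$.

\smallskip\noindent{\bf Step (1)}: We build the test vectors. Let $X\ge0$ be in $\cB$, and set
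\[
\xi_k=R^kX^{1/2},\qquad w_k=\sP\xi_k=\sC\xi_k+\sW\xi_k .
\]
The two terms are words of lengths $2k$ and $2k+1$. By (F1) the $w_k$ are orthogonal, and
\[
\|w_k\|_2^2=\ip{\xi_k}{\sP\xi_k}=\ip{\xi_k}{\sC\xi_k}=\tau\big(\sC\,\Theta^k(X)\big).
\]

Next we compute $\ip{w_l}{\sH w_k}=\ip{w_l}{\sK w_k}$ for $l\ge k$. It vanishes for $l=k$, by \eqref{eq:odd}. The product $\sK\sW\xi_k$ is a word of length $2k+2$. The product $\sK\sC\xi_k$ is a sum of words of length at most $2k+1$. For $k\ge1$, this follows by splitting its first factor $\sK\sC b\sK\in\cL$ into its mean and an element of $\cL^\circ$. So by (F1) only $l=k+1$ contributes, and by (F2),
\[
\re\ip{w_{k+1}}{\sH w_k}=\re\ip{\sC b\sK\sW\xi_k}{\sK\sW\xi_k}=\ell\big(\Theta^k(X)\big),
\qquad\ell(Y):=\re\tau\big(b\,\sC\,\Gamma(Y)\big).
\]
Apply $\ip w{\sH w}\le\sigma\|w\|_2^2$ to $w=w_0+\dots+w_{j-1}$. We get
\begin{equation}\label{eq:test}
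2\sum_{k=0}^{j-2}\ell\big(\Theta^k(X)\big)\le\sigma\sum_{k=0}^{j-1}\tau\big(\sC\,\Theta^k(X)\big).
\end{equation}

\smallskip\noindent{\bf Step (2)}: We combine these inequalities so that the powers of $\Theta$ cancel. Take \eqref{eq:test} with $X=1$ and $j=J$. Add \eqref{eq:test} with $X=1-\Theta(1)$ for each $j=1,\dots,J-1$. Since $\sum_{k<j}\Theta^k(1-\Theta(1))=1-\Theta^j(1)$, the total is
\[
2(J-1)\,\ell(1)\le\sigma J\,\tau(\sC)=\sigma Jp .
\]
Here $\ell(1)=\tau(\sC\Lambda(\Lambda+\kappa)^{-1/2})$. Letting $J\to\infty$ and $\kappa\to0$ gives
\begin{equation}\label{eq:fid}
\sigma p\ge2\,\tau(\sC\Lambda^{1/2}).
\end{equation}

\smallskip\noindent{\bf Step (3)}: Let $\Lambda_0=\E[\sK\sC\sK]\in\cB$. Since $\sC-\sC^2\ge(1-\|\sC\|)\sC$, we have $\Lambda^{1/2}\ge\sqrt{1-\|\sC\|}\,\Lambda_0^{1/2}$. Lemma~\ref{lem:free} gives $\E[\sK\sW\sK]=0$, so $\Lambda_0=\E[\sK\sP\sK]$. This is the class of $\E[\hat K\hat P\hat K]$, whose diagonal blocks are $\E[U\bar PU^*]$ and its conjugate. Using $\Lambda_0^{1/2}\in\cB$ and then Lemma~\ref{lem:key},
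\[
\tau(\sC\Lambda_0^{1/2})=\tau(\sP\Lambda_0^{1/2})=\lim\frac1m\tr\Big(P\big(\E[U\bar PU^*]\big)^{1/2}\Big)\ge p^{3/2}.
\]
Substituting into \eqref{eq:fid} proves the lemma.
\end{proof}

\subsection{The Gaussian rate}\label{app:gauss}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
In both models, given $z$, the space $L\cap z^\perp$ is a uniformly random $(n-1)$-dimensional subspace of $z^\perp$. Multiplying coordinatewise by $\bar u$ turns $z$ into the real vector $y$, and $y^\perp$ has a real orthonormal basis. In that basis, the $\sigma_j$ are the singular values of $V^{\top}V$. Here $V$ consists of $n-1$ columns of a Haar unitary matrix of size $m-1$, and $\top$ is the transpose without conjugation.

Thus $V^\top V$ is a corner of the circular orthogonal ensemble. Its squared singular values have density on $[0,1]^{n-1}$ proportional to
\[
\prod_{i<j}|s_i-s_j|\prod_j(1-s_j)^{(m-2n)/2}
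\]
\cite{Forr}. This real Jacobi ensemble is also the law of the squared cosines of the principal angles between $\R^n\subset\R^m$ and a uniformly random $(n-1)$-dimensional subspace $E\subset\R^m$. Its empirical measure converges to a law with support $[0,4(\delta-1)/\delta^2]$ \cite{Wachter}. This gives the lower bound on $\sigma_1$.

For the upper bound, let $\sin\theta_0=\delta^{-1/2}$ and fix $\theta\in(2\theta_0,\pi/2)$. Let $S$ be the set of unit vectors in $\R^m$ whose projection onto $\R^n$ has length at least $\sin\theta$. Its Gaussian width is $\sqrt m\,(\cos(\theta-\theta_0)+o(1))$. Gordon's theorem \cite{Gordon} says that a uniformly random subspace of codimension $k$ misses a closed subset of the sphere of Gaussian width $w$ with probability tending to $1$, provided $\sqrt k-w\to\infty$. For $E$ we have $\sqrt k=\sqrt m\,(\cos\theta_0+o(1))$, so this applies. Hence $\sigma_1<\sin\theta$ with probability tending to $1$. Finally, $\sin2\theta_0=2\sqrt{\delta-1}/\delta$.
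\end{proof}

\section{Proofs for Section~\ref{sec:ext}}
\begin{proof}[Proof of Corollary~\ref{cor:mom}]
This is the usual heavy-ball calculation \cite{Polyak}. An eigenvalue $\nu$ of $\frac12(I+H)$ contributes the roots of $s^2-(1+\beta-\alpha\nu)s+\beta$. For $0<\lambda<1$, both roots have modulus at most $\lambda$ if and only if
\[
|\beta|\le\lambda^2\qquad\text{and}\qquad|1+\beta-\alpha\nu|\le\lambda+\beta/\lambda .
\]
These conditions imply $(1-\lambda)^2\le\alpha\nu\le(1+\lambda)^2$. Applying this to both $\nu=(1\pm\sigma_1)/2$ gives $\sigma_1\le2\lambda/(1+\lambda^2)$. Conversely, when this inequality holds, the choice $\beta=\lambda^2$, $\alpha=2(1+\lambda^2)$ meets the conditions for every $\nu$. Therefore
\[
\rho_{\rm mom}=\frac{\sigma_1}{1+\sqrt{1-\sigma_1^2}}\ge\frac{\sigma_1}2 .
\]
The two claims now follow from Theorems~\ref{thm:main} and \ref{thm:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
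By unitary invariance, take $\xo=e_1$ and $h=e_2$. Write $A=[B,G]$, where $B=[z,v]$ holds the first two columns. The derivative of $T$ in direction $h$ is $\frac12(e_2-A^\dagger q)$, where $q=u\circ u\circ\bar v$. The vector $q$ depends only on $B$. By the law of large numbers, $\|q\|^2/m\to1$, $B^*B/m\to I$ and $B^*q/m\to0$.

Let $G_\perp$ and $q_\perp$ be the projections of $G$ and $q$ onto the orthogonal complement of the columns of $B$. The last $n-2$ coordinates of $A^\dagger q$ form the vector $w=G_\perp^\dagger q_\perp$. Given $B$, the matrix $G_\perp$ is an $(m-2)\times(n-2)$ standard Gaussian matrix. By rotation invariance and the Marchenko--Pastur law,
\[
\|w\|^2=(1+o(1))\frac{\|q_\perp\|^2}{m-2}\tr(G_\perp^*G_\perp)^{-1}\longrightarrow\frac1{\delta-1}
\]
in probability. The first two coordinates of $A^\dagger q$ are $B^\dagger q-B^\dagger Gw$. They tend to zero, because given $B$ the matrix $B^\dagger G$ is independent of $w$ and has centered independent columns of variance $O(1/m)$. So the part of the derivative orthogonal to $e_1$ has squared length tending to $\frac14\big(1+\frac1{\delta-1}\big)$.
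\end{proof}

\end{document}
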